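# Optimal Payoff Allocation under Partial Replication in Submodular Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular games describe the pooling of overlapping resources, such as training data. A player may register under several identities, and it is known which semivalues deter this when each identity holds an exact copy of the player's resource. This leaves open how much honest players can be paid, by any rule, when up to $k$ identities may hold arbitrary overlapping parts of the resource. We answer this question exactly for every $k$. We construct a robust rule, nonlinear for $k\ge3$, whose guarantee is the largest possible for all patterns of marginal contributions simultaneously. We then locate the exact computational limit. Among robust rules under which a player does not profit from games in which it is null, the best guarantee attainable with subexponentially many value queries is the weighted Banzhaf value with parameter $k^{-1/(k-1)}$. Any improvement, on any one pattern, requires exponentially many queries. We also solve both problems under a budget constraint. When the number of identities is unlimited, Leave-one-out is optimal among such tractable rules, although an intractable robust rule pays the full Banzhaf value on every facility location game.

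**Impact Statement.** A data market that cannot verify its sellers must withhold part of the value of redundant data. This paper determines how much must be withheld, and separates the loss due to manipulation from the loss due to limited computation. For a market that can limit each seller to $k$ accounts, it gives an explicit rule that stays within budget, is easy to sample, and is optimal in the sense above.

## I. Introduction

Payments for training data are often derived from cooperative game theory [2], [3]. The sellers are the players, and a coalition is worth the performance of a model trained on its data. Since datasets overlap, this game is commonly modelled as submodular. Han, Wooldridge, Rogers, Ohrimenko and Tschiatschek [1] showed that in such games the Shapley value rewards a seller who submits copies of its data under false names. They characterised the semivalues that do not, which include the Banzhaf value, and they proposed partial redundancy as a direction for future work.

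Two issues stand between that characterisation and the design of a market. First, a seller can divide its data as well as copy it, and this defeats both the Banzhaf value and the Robust Shapley value of [1]. Second, robustness alone is easy, since paying nothing is robust. The designer needs to know *how much a robust rule can pay*, and has no reason to restrict attention to linear rules. To our knowledge, the exact answer was known only when all players are identical [4].

We answer this question for all monotone submodular games. The *profile* of a player is the function listing its marginal contributions. The *guarantee* of a rule at a profile is the least it pays a player with that profile. In each of the following four classes of rules robust to $k$ identities, a single rule has the largest guarantee at every profile. Here $p_k=k^{-1/(k-1)}$.

| | No budget constraint | Total payment at most $v(N)$ |
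|---|---|---|
| All rules (Theorem 1) | partition value $H_k$ | budgeted partition value $\bar H_k$ |
| Tractable rules without free riding (Theorem 2) | weighted Banzhaf value $B_{p_k}$ | clipped Shapley value $\bar B_{p_k}$ |

Neither row assumes linearity or continuity. Among rules that depend only on a player's profile, these four rules are the largest for every player in every game.

Section II fixes notation, and Section III defines partial replication and guarantees. Section IV proves the first row of the table and Section V the second. Section VI shows that, for rules depending only on profiles, the same limits already hold in linear regression markets where sellers merely divide their data points among accounts. Section VII discusses earlier work.

## II. Background

**Cooperative Games.** A *game* is a finite nonempty player set $N$ with a monotone submodular function $v:2^N\to\mathbb R$ such that $v(\emptyset)=0$. We write $S+j$ for $S\cup\{j\}$, and $MC_i(S)=v(S+i)-v(S)$ for $S\subseteq N\setminus\{i\}$. Player $i$ is *null* if $MC_i\equiv0$. The *overlap* of distinct players $j,l$ at $S\subseteq N\setminus\{j,l\}$ is
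$$v(S+j)+v(S+l)-v(S)-v(S+j+l).$$
A set function is submodular exactly when all its overlaps are nonnegative.

**Profiles.** A *profile* on a finite set $A$ is a nonincreasing function $m:2^A\to[0,\infty)$. Player $i$ *has profile* $m$ in $v$ if $A\subseteq N\setminus\{i\}$ and $MC_i(S)=m(S\cap A)$ for all $S\subseteq N\setminus\{i\}$. Every player has the profile $MC_i$, and every profile occurs in some game (Lemma 1(d)).

For $x\in[0,1]^A$, let $\hat m(x)$ be the expectation of $m(S)$ when each $j$ belongs to $S$ independently with probability $x_j$. This multilinear extension [5] is continuous and nonincreasing in each coordinate.

**Solution Concepts.** A *rule* $\varphi$ assigns a payoff $\varphi_i(v)\ge0$ to every player of every game. We require that it is unaffected by renaming players, and that it pays at most $v(\{i\})$ in a one-player game. The following properties are assumed only where stated.

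- **(A1) Budget feasibility:** $\sum_i\varphi_i(v)\le v(N)$.
- **(A2) Locality:** a player receives the same payoff in all games in which it has a given profile. This combines Young's marginality [6] with invariance under removing null players [7].
- **(A3) No free riding:** $\varphi_i(v+u)\le\varphi_i(v)$ whenever $u$ is a game on the same players in which $i$ is null.
- **(A4) Tractability:** for each $\varepsilon>0$ there is a randomised algorithm which, given $N$, $i$ and a value oracle for $v$, makes $2^{o(|N|)}$ queries and with probability at least $2/3$ returns $\varphi_i(v)$ to within $\varepsilon\,v(\{i\})$.

Locality implies (A3). All semivalues [8] satisfy (A3) and (A4), even if their weights are chosen separately for each number of players.

The *weighted Banzhaf value* with parameter $p$ pays $B_p(MC_i)$, where
$$B_p(m)=\hat m(p,\dots,p).$$
The Banzhaf value is $B_{1/2}$, Leave-one-out is $B_1$, and the Shapley value is $\int_0^1B_x\,dx$ [5]. As here, we use one symbol for a function of profiles and for the rule that applies it to $MC_i$.

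## III. Submodular Games and Partial Replication

### A. Partial Replication

**Definition 1 (Split).** A *split* of player $i$ in $(N,v)$ into a set $R$ of new identities is a game $v'$ on $(N\setminus\{i\})\cup R$ such that
$$v'(S)=v(S),\qquad v'(S\cup R)\le v(S+i)\qquad\text{for all }S\subseteq N\setminus\{i\}.$$

The identities together thus supply no more than $i$ did. This includes exact copies, disjoint or overlapping parts, and withholding. Our upper bounds use only splits with $v'(S\cup R)=v(S+i)$.

**Definition 2 (Robustness).** Let $k\in\{2,3,\dots,\infty\}$. A rule is *$k$-robust* if $\sum_{a\in R}\varphi_a(v')\le\varphi_i(v)$ for every split with $|R|\le k$.

Here $k$ counts identities, whereas in [1] it counts additional copies.

### B. Motivating Example: Three Points in the Plane

**Example 1.** Let players hold vectors, and value a coalition by the rank of its vectors. A lone player holding $e_1,e_2,e_1+e_2$ has Banzhaf value $2$. If it gives one vector to each of three identities, each receives $3/4$. The total of $9/4$ exceeds both its honest payoff and the budget.

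The Robust Shapley value of [1] fails in the same way. Let nine players each hold these three vectors. That rule gives small coalitions weight $4!\,4!/9!=1/630$, so each player receives $1/315$. After one player splits as above, the weight is $5!\,5!/11!=1/2772$. Each of its identities contributes $1$ to exactly three coalitions, so it collects $9/2772=1/308$.

### C. Payoff Guarantees

**Definition 3 (Guarantee).** The *guarantee* of $\varphi$ at a profile $m$ is
$$g_\varphi(m)=\inf\{\varphi_i(v): i\text{ has profile }m\text{ in }v\}.$$

This is what a seller can be promised from its own marginal contributions, whatever the rest of the market looks like. For a local rule, $g_\varphi(MC_i)=\varphi_i(v)$, so a bound on the guarantee bounds every payoff.

For arbitrary rules, a game-by-game optimum does not exist. Consider the rule that pays $i$ its marginal contribution to the set $P$ of other players $j$ with $v(\{j\})\ge v(\{i\})$. After a split, order the identities by decreasing stand-alone value. Each is paid at most its marginal contribution to $P$ together with the earlier identities, so the rule is $\infty$-robust. Now take two overlapping players of unequal value. This rule pays the larger one its full value, and the rules of Theorem 1 pay the smaller one its Shapley value. A rule doing both would pay more than $v(N)$, so a lone player would gain by splitting into these two.

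## IV. Optimal Payoffs for General Robust Rules

### A. Partition Values

Let $\pi$ be a partition of $A$. Draw an independent uniform $X_J\in[0,1]$ for each block $J$. Then include each member of $J$ in a coalition $S$ independently with probability $X_J$. Write $E_\pi m$ for the expectation of $m(S)$.

Within a block $J$, the size of $S\cap J$ is uniform on $\{0,\dots,|J|\}$, and sets of equal size are equally likely. A single block therefore gives the Shapley value, and singleton blocks give the Banzhaf value.

**Definition 4 (Partition Values).** Let $\Pi_k(A)$ be the set of partitions of $A$ whose blocks all have fewer than $k$ members. Let $\bar\Pi_k(A)$ be the set of partitions with at most one block of $k$ or more members. Put
$$H_k(m)=\min_{\pi\in\Pi_k(A)}E_\pi m,\qquad \bar H_k(m)=\min_{\pi\in\bar\Pi_k(A)}E_\pi m .$$

**Theorem 1 (Optimal Robust Payoffs).** *Let $k\in\{2,3,\dots,\infty\}$.*

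*(a) The rule $H_k$ is local and $k$-robust. Every $k$-robust rule $\varphi$ satisfies $g_\varphi(m)\le H_k(m)$ for every profile $m$.*

*(b) The rule $\bar H_k$ is local, $k$-robust and budget feasible. Every $k$-robust, budget feasible rule $\varphi$ satisfies $g_\varphi(m)\le\bar H_k(m)$ for every profile $m$.*

Intuitively, a player might be the product of a sequence of splits, with each block consisting of the siblings created at one step. The rule pays according to the least favourable such history.

### B. Robustness of the Partition Values

*Proof of the stated properties of $H_k$ and $\bar H_k$.* Restricting the random coalition to a subset of the players corresponds to restricting the partition. Both families of partitions are closed under restriction and under adding singleton blocks. Hence both rules are local. The one-block partition belongs to $\bar\Pi_k$, so $\bar H_k$ is at most the Shapley value and is budget feasible.

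Let $v'$ be a split of $i$ into $R$, with marginal contributions $MC'_a$. Order $R$ uniformly at random, and let $T_a$ be the set of predecessors of $a$. For every $S\subseteq N\setminus\{i\}$, telescoping gives
$$\sum_{a\in R}\mathbb E\,MC'_a(S\cup T_a)=v'(S\cup R)-v'(S)\le MC_i(S).\tag{1}$$
The set $T_a$ has the distribution associated with the single block $R\setminus\{a\}$.

Suppose $|R|\le k$, and let $\pi$ attain the minimum for $i$. Form $\pi_a$ by adding to $\pi$ the block $R\setminus\{a\}$, if it is nonempty. This block has fewer than $k$ members, so $\pi_a$ belongs to the same family as $\pi$. Averaging (1) over $S$ gives
$$\sum_{a\in R}E_{\pi_a}MC'_a\le E_\pi MC_i .$$
Each identity is paid at most its term on the left. ∎

### C. Constructing Manipulations

To bound an arbitrary rule, we start from a lone player, split it repeatedly, and follow one poorly paid identity. Every intermediate function must be submodular, and the following notion keeps track of this.

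A *position* is a game with a distinguished player $i$ that has a specified profile on $A$. Its *payoff* is $\varphi_i(v)$. It has *slack* $s$ if every overlap of two members of $A$, at every coalition, is at least $s$. For a profile $m$, let $\eta(m)$ be the minimum of $m(S)-m(S+j)$ over all $S$ and $j\notin S$, with $\eta(m)=\infty$ if $A=\emptyset$.

**Lemma 1 (Basic Constructions).** *In (a)–(c), consider a position with profile $m$ on $A$ and slack $s$.*

*(a) Halving. Player $i$ can split into two identities, each with profile $m/2$ and slack $s$.*

*(b) Additive split. If $s\ge m(\emptyset)$ and $m=m_1+m_2$ for profiles $m_1,m_2$ on $A$, then $i$ can split into two identities with these profiles and slack $s-m(\emptyset)$.*

*(c) Symmetric split. Let $J$ be a set of $b$ new names. Let $\mu$ be a profile on $A\cup J$ of the form $\mu(S\cup T)=\mu(S,|T|)$ for $S\subseteq A$, $T\subseteq J$. Suppose $s\ge m(\emptyset)$ and $m(S)=\sum_{t=0}^b\mu(S,t)$. Then $i$ can split into $b+1$ interchangeable identities $J\cup\{i'\}$, where $i'$ has profile $\mu$ and slack $\min\{s-m(\emptyset),\eta(\mu)\}$.*

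*(d) Background. For any $N\ni i$ and $s\ge0$, there is a game $w_s$ on $N$ in which $i$ is null and all overlaps of two other players equal $s$. Every profile on a subset of $N\setminus\{i\}$ is the profile of $i$ in some game on $N$ with slack $s$.*

*Proof.* See Appendix A. ∎

**Lemma 2 (Extraction).** *Let $\varphi$ be $2$-robust. Suppose a position has payoff $c$, profile $m=m_1+\dots+m_K$ with each $m_t$ a profile on $A$, and slack $Km(\emptyset)$. Then some $m_t$ is the profile of a position with payoff at most $c/K$ and at most $\lceil\log_2K\rceil$ additional players.*

*Proof.* Divide the summands into two groups whose sizes differ by at most one, and make the corresponding additive split. By robustness, one of the identities is paid at most $c/K$ per summand. Repeat with that identity. One summand remains after at most $\lceil\log_2K\rceil$ steps. Each step adds one player and uses at most $m(\emptyset)$ of the slack. ∎

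### D. Optimality of the Partition Values

Fix a $k$-robust rule $\varphi$. Call $\pi$ *admissible* if it belongs to $\Pi_k(A)$, or if it belongs to $\bar\Pi_k(A)$ and $\varphi$ is budget feasible. Call a profile *$\pi$-symmetric* if it is invariant under permutations within blocks.

**Lemma 3 (Symmetric Profiles).** *Let $\pi$ be admissible, let $m$ be $\pi$-symmetric, and let $s\ge0$. There is a position with profile $m$, slack $s$ and payoff at most $E_\pi m$ in each of the following cases:*

*(a) $\eta(m)>0$;*

*(b) $\varphi$ satisfies (A3). In this case the position has only $|A|+1$ players.*

*Proof.* We use induction on the number of blocks, for all $m$ and $s$ at once. If $A=\emptyset$, take the one-player game of value $m(\emptyset)$.

Otherwise choose a block $J$, with $|J|<k$ if possible. Put $b=|J|$ and $A'=A\setminus J$. Write $m(S,t)$ for the value of $m$ on the union of $S\subseteq A'$ with any $t$ members of $J$, and put
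$$m'(S)=\sum_{t=0}^bm(S,t).$$
The partition $\pi'=\pi\setminus\{J\}$ is admissible, $m'$ is $\pi'$-symmetric, $\eta(m')\ge\eta(m)$, and $E_{\pi'}m'=(b+1)E_\pi m$.

In case (a), choose a power of two $\lambda\ge1$ with $\lambda\eta(m)\ge s$. In case (b), put $\lambda=1$. By induction there is a position with profile $\lambda m'$, slack $s+\lambda m'(\emptyset)$ and payoff at most $\lambda(b+1)E_\pi m$. If $A'=\emptyset$, this is the one-player game. After renaming players outside $A'$ if necessary, apply Lemma 1(c) with $\mu=\lambda m$.

The $b+1$ identities receive at most $\lambda(b+1)E_\pi m$ in total. If $b<k$, this follows from robustness. If $b\ge k$, then $J$ is the only block and $\varphi$ is budget feasible. The identities then form the whole game, whose value is $\lambda m'(\emptyset)=\lambda(b+1)E_\pi m$. In both cases the identities are interchangeable, so $i'$ has profile $\lambda m$ and payoff at most $\lambda E_\pi m$.

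In case (a) this position has slack $s$. Halve it $\log_2\lambda$ times, following the lower paid identity each time. In case (b), add the game $w_s$ in which $i'$ is null. This supplies slack $s$, preserves the profile, and by (A3) does not raise the payoff. ∎

*Proof of the upper bounds in Theorem 1.* Let $m$ be any profile and let $\pi$ be admissible. Let $m_1,\dots,m_K$ be the distinct images of $m$ under permutations within blocks. For $\gamma>0$ put
$$\tilde m(S)=\sum_{t=1}^Km_t(S)+\gamma\,|A\setminus S|.$$
This profile is $\pi$-symmetric, $\eta(\tilde m)\ge\gamma$, and $E_\pi\tilde m=KE_\pi m+\gamma|A|/2$. By Lemma 3(a), there is a position with profile $\tilde m$, slack $(K+1)\tilde m(\emptyset)$ and payoff at most $E_\pi\tilde m$.

Use an additive split to give the term $\gamma|A\setminus S|$ to a separate identity. Payoffs are nonnegative, so the other identity is paid at most $E_\pi\tilde m$. Applying Lemma 2 to it gives a position with some profile $m_t$ and payoff at most $E_\pi m+\gamma|A|/(2K)$. A renaming turns $m_t$ into $m$. Let $\gamma\to0$ and minimise over $\pi$. ∎

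### E. Consequences for the Banzhaf Value

Call a game a *coverage game* if it is a nonnegative combination of games $\mathbf 1[S\cap W\ne\emptyset]$. The facility location games of [1] are coverage games, because $\max_{j\in S}u_j=\int_0^\infty\mathbf 1[u_j>t\text{ for some }j\in S]\,dt$.

**Corollary 1.**

*(a) The Banzhaf value has the largest guarantee of all $2$-robust rules.*

*(b) No $3$-robust rule pays every player a fixed positive fraction of its Banzhaf value.*

*(c) On coverage games, $H_k$ and $\bar H_k$ equal the Banzhaf value for every $k$, including $k=\infty$.*

*Proof.* (a) The only partition in $\Pi_2(A)$ consists of singletons.

(b) Let $A$ consist of $L$ disjoint pairs, and let $m(S)$ indicate that $S$ contains no whole pair. Then $B_{1/2}(m)=(3/4)^L$, while the partition into pairs gives $H_3(m)\le(2/3)^L$.

(c) Each $MC_i$ is a nonnegative combination of profiles $\mathbf 1[S\cap W=\emptyset]$. On such a profile, $E_\pi$ equals $\prod_{J\in\pi}(|J\cap W|+1)^{-1}\ge2^{-|W|}$. Singleton blocks give equality for all $W$ at once. ∎

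## V. Optimal Payoffs for Tractable Robust Rules

The partition values involve a search over partitions. We now show that this cost is unavoidable, and determine what can be paid without it. Put $p_k=k^{-1/(k-1)}$ for finite $k$, and $p_\infty=1$.

**Definition 5 (Clipped Shapley Value).** $\displaystyle \bar B_p(m)=\int_0^1B_{\max\{x,p\}}(m)\,dx$.

**Theorem 2 (Optimal Tractable Payoffs).** *Let $k\in\{2,3,\dots,\infty\}$.*

*(a) The rule $B_{p_k}$ is local, tractable and $k$-robust. Every tractable $k$-robust rule $\varphi$ satisfying (A3) has $g_\varphi(m)\le B_{p_k}(m)$ for every profile $m$.*

*(b) The rule $\bar B_{p_k}$ is local, tractable, $k$-robust and budget feasible. Every tractable, $k$-robust, budget feasible rule $\varphi$ satisfying (A3) has $g_\varphi(m)\le\bar B_{p_k}(m)$ for every profile $m$.*

*Both rules can be estimated to the accuracy in (A4) with $O(\varepsilon^{-2})$ queries. If a rule satisfies the other hypotheses of (a) or (b) and its guarantee exceeds the bound at one profile, then there are $\varepsilon,c>0$ such that estimating it requires $2^{cn}$ queries on $n$-player games, for infinitely many $n$.*

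### A. Robustness at the Threshold

**Lemma 4.** *If $p\ge p_k$ and $1\le|J|<k$, then $B_p(m)\le E_{\{J\}}m$ for every profile $m$ on $J$.*

*Proof.* For $k=\infty$, the left side is the minimum of $m$. For finite $k$, we may assume $|J|=b=k-1$, since adding elements on which $m$ does not depend changes neither side.

Let $\bar m(t)$ be the average of $m$ over sets of size $t$. It is nonincreasing in $t$, as one sees by adding elements in random order. The binomial probabilities $\beta_t=\binom btp^t(1-p)^{b-t}$ are unimodal, and $\beta_b=p^b\ge1/k$. Hence there is a $t_0$ such that $\beta_t\ge1/k$ exactly when $t\ge t_0$. Since $\sum_t(\beta_t-1/k)=0$,
$$B_p(m)-E_{\{J\}}m=\sum_{t=0}^b\Big(\beta_t-\frac1k\Big)\big(\bar m(t)-\bar m(t_0)\big)\le0.\qquad∎$$

*Proof of the stated properties of $B_{p_k}$ and $\bar B_{p_k}$.* Let $p\ge p_k$, and consider a split with $|R|\le k$. Fix $S\subseteq N\setminus\{i\}$ and apply Lemma 4 to $T\mapsto MC'_a(S\cup T)$. It shows that the left side of (1) does not increase if $T_a$ instead includes each member of $R\setminus\{a\}$ independently with probability $p$. Averaging over $S$ shows that $B_p$ is $k$-robust.

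The rule $\bar B_{p_k}$ is an average of such rules, so it is also $k$-robust. It is at most the Shapley value, so it is budget feasible. Both rules are local. Each payoff is the mean of a random marginal contribution in $[0,v(\{i\})]$, so $O(\varepsilon^{-2})$ samples suffice. ∎

### B. Hiding the Identities

The threshold has a simple source. A block of $k-1$ siblings is entirely present in the coalition with probability $1/k$. Independent sampling reaches this probability only at rate $p_k$. The proof hides many such blocks, so that an algorithm cannot make this fraction of them complete unless its query has density close to $p_k$ or above.

*Proof of the upper bounds in Theorem 2.* An $\infty$-robust rule is $k$-robust for all finite $k$, and $p_k\to1$. It therefore suffices to treat finite $k$. Put $b=k-1$. Let $m$ be a profile on $A=\{1,\dots,d\}$. The case $d=0$ follows from the one-player game, so assume $d\ge1$. Fix $\varepsilon>0$ and $0<\delta<1/k$. Let $L$ be a large integer and put $M=kL$.

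**Step 1: two profiles.** For each $j\in A$, take a set $C_j$ of $M$ new names. Divide it into $L$ *small blocks* of size $b$ and a remainder $D_j$ of size $L$. Put $C=\bigcup_jC_j$ and $D=\bigcup_jD_j$.

For $Y\subseteq C$, let $q_j$ be the fraction of the small blocks of $C_j$ that are contained in $Y$, and put
$$y_j=\frac{|Y\cap C_j|}{M},\qquad r_j=\frac{|Y\cap D_j|}{L},\qquad z_j=\max\big\{y_j,\ (q_j-\delta)_+^{1/b},\ r_j-\delta\big\}.$$
These quantities lie in $[0,1]$, are nondecreasing in $Y$, and vanish at $Y=\emptyset$. Hence
$$m^0(Y)=M^d\,\hat m(y),\qquad m^1(Y)=M^d\,\hat m(z)$$
are profiles on $C$, and both equal $M^dm(\emptyset)$ at $\emptyset$.

**Step 2: a poorly paid position with profile $m^1$.** Let $\pi$ consist of all the small blocks, together with the singletons of $D$ in case (a), or with the single block $D$ in case (b). This partition is admissible.

The profile $m^1$ is invariant under permutations within small blocks and within each $D_j$. It therefore has $K\le d^{dL}$ distinct images under permutations within blocks of $\pi$. Their sum is $\pi$-symmetric. Apply Lemma 3(b) to this sum, then apply Lemma 2, and rename. We obtain a game $v^1$ on a set $N$ in which a player $i$ has profile $m^1$, with
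$$\varphi_i(v^1)\le E_\pi m^1,\qquad L\le|N|\le1+dM+\lceil dL\log_2d\rceil.\tag{2}$$

Under $\pi$, the small blocks are contained in $Y$ independently, each with probability $\int_0^1x^b\,dx=1/k$. So $q_j\to1/k$ in probability as $L\to\infty$. In case (b), also $r_j-X_D\to0$ in probability, where $X_D$ is the uniform variable of block $D$. Put $p(\delta)=(1/k-\delta)^{1/b}$. Since $\hat m$ is nonincreasing and uniformly continuous,
$$\limsup_{L\to\infty}\frac{E_\pi m^1}{M^d}\le\tau_\delta:=
\begin{cases}B_{p(\delta)}(m)&\text{in case (a)},\\[2pt]
\int_0^1B_{\max\{p(\delta),\,x-\delta\}}(m)\,dx&\text{in case (b)}.\end{cases}\tag{3}$$
As $\delta\to0$, $\tau_\delta$ tends to the bound in the theorem.

**Step 3: equal values on coalitions without $i$.** By Lemma 1(d), choose a game $v^0$ on $N$ in which $i$ has profile $m^0$ and slack $M^dm^0(\emptyset)$. Let $\Gamma$ be the group of permutations of $N$ that preserve each $C_j$ and fix all other players. For $e\in\{0,1\}$ put $u^e(S)=v^e(S\setminus\{i\})$, and let
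$$u(S)=\sum_{\sigma\in\Gamma}\big(u^0(\sigma S)+u^1(\sigma S)\big).$$
Each $u-u^e$ is a sum of games in which $i$ is null. Replace $v^e$ by $v^e+(u-u^e)$. This preserves the profiles and the slack, and by (A3) it preserves (2). Now
$$v^e(S)=u(S)+\mathbf 1[i\in S]\,m^e(S\cap C),$$
and $v^0$ is invariant under $\Gamma$.

**Step 4: the games are hard to distinguish.** Choose $\sigma\in\Gamma$ uniformly and put $v^\sigma(S)=v^1(\sigma S)$. This is a renaming of $v^1$ that fixes $i$, so $\varphi_i(v^\sigma)=\varphi_i(v^1)$.

Fix a query $S$ and put $Y=\sigma S\cap C$. If $v^\sigma(S)\ne v^0(S)$, then $z\ne y$ at $Y$. Hence, for some $j$,
$$q_j>y_j^b+\delta\qquad\text{or}\qquad r_j>y_j+\delta.\tag{4}$$
Here $y_j$ is determined by $S$, and $Y\cap C_j$ is a uniform subset of $C_j$ of size $y_jM$.

Suppose instead that each member of $C_j$ were included independently with probability $y_j$. By Hoeffding's inequality, each event in (4) would have probability at most $e^{-2\delta^2L}$. The size $y_jM$ is a mode of this binomial distribution, so it has probability at least $1/(M+1)$. Conditioning on this size gives
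$$\Pr[v^\sigma(S)\ne v^0(S)]\le\theta_L:=2d(M+1)e^{-2\delta^2L}.$$

Suppose an algorithm with accuracy $\varepsilon$ makes at most $Q$ queries on games on $N$, where $Q\theta_L<1/3$. Run it on $v^0$ and on $v^\sigma$ with the same random bits. The queries of the first run are independent of $\sigma$. By a union bound, the two runs are identical with probability greater than $2/3$. Each run is accurate with probability at least $2/3$, so all three events occur together with positive probability. Consequently
$$\varphi_i(v^0)\le E_\pi m^1+2\varepsilon M^dm(\emptyset).\tag{5}$$

**Step 5: returning to $m$.** Choose $c_j\in C_j$ uniformly and independently for each $j$. The events $c_j\in Y$ are independent with probabilities $y_j$, so
$$m^0(Y)=\sum_{(c_1,\dots,c_d)\in C_1\times\dots\times C_d}m(\{j:c_j\in Y\}).$$
Thus $m^0$ is a sum of $M^d$ renamed copies of $m$. Lemma 2 and (5) give
$$g_\varphi(m)\le M^{-d}E_\pi m^1+2\varepsilon\,m(\emptyset).\tag{6}$$

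By (2), $|N|=\Theta(L)$. If $\varphi$ is tractable, then $Q\theta_L<1/3$ for all large $L$. Letting $L\to\infty$ in (6), using (3), and then letting $\varepsilon,\delta\to0$ proves the bounds.

Finally, suppose $g_\varphi(m)$ exceeds the bound. Fix $\varepsilon,\delta$ with $\tau_\delta+2\varepsilon m(\emptyset)<g_\varphi(m)$. Then (6) fails for all large $L$, so $Q\ge1/(3\theta_L)=2^{\Omega(|N|)}$. ∎

### C. Unlimited Identities

**Corollary 2 (Characterisation of Leave-one-out).** *Leave-one-out is the only local, tractable, $\infty$-robust rule that pays a lone player its full value.*

*Proof.* By Theorem 2, Leave-one-out has these properties, and any such rule pays a profile $m$ on $A$ at most $m(A)$. For the reverse inequality, take a position with profile $m$ and slack $m(\emptyset)$. Split it additively into the constant profile $m(A)$ and the remainder. By locality the first identity is paid as a lone player, so it receives $m(A)$. Robustness and nonnegativity show that the original payoff is at least $m(A)$. ∎

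## VI. Case Study: ML Data Markets

### A. Regression Markets

Definition 1 permits every submodular split, and one may ask whether the upper bounds rely on manipulations that no dataset allows. For local rules they do not.

In a *regression market* there are finitely many tasks, each with a nonnegative price. Each seller holds finitely many real feature vectors for each task. A coalition is worth the price-weighted sum of the ranks of its vectors. In noiseless linear regression with a standard Gaussian prior, this rank equals the reduction in the expected squared error of the parameter estimate. We call the resulting games *regression games*.

**Proposition 1.** *Let $\varphi$ be a local rule defined only on regression games. Suppose that no seller gains by dividing its data points among at most $k$ identities. Then the upper bounds of Theorems 1 and 2 hold for every payoff of $\varphi$. Budget feasibility and tractability, where assumed, are needed only on regression games.*

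*Proof.* See Appendix B. ∎

### B. The Value of Duplicated Data

Suppose two independent sellers hold the same data, worth $1$, and nobody else holds any of it. The optimal payoff to each is as follows.

| $k$ | $H_k$ and $\bar H_k$ | $B_{p_k}=1-p_k$ | $\bar B_{p_k}=(1-p_k^2)/2$ |
|---|---|---|---|
| 2 | 0.5 | 0.500 | 0.375 |
| 3 | 0.5 | 0.423 | 0.333 |
| 10 | 0.5 | 0.226 | 0.200 |
| 100 | 0.5 | 0.045 | 0.044 |
| $\infty$ | 0.5 | 0 | 0 |

Robustness alone costs these sellers nothing. Tractability alone also costs them nothing, since the Shapley value can be sampled. Together the two requirements reduce their payoff to $(1+o(1))\ln k/k$.

To implement $\bar B_{p_k}$, draw $x$ uniformly from $[0,1]$, include each other seller independently with probability $\max\{x,p_k\}$, and record the marginal contribution. The average of such samples is unbiased, so the sampled payments are robust and budget feasible in expectation.

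## VII. Related Work

The closest work is that of Han et al. [1], which treats semivalues under exact replication. Lemma 4 uses their method of comparing weights across coalition sizes. Mazorra and Della Penna [4] showed that the optimal Sybil-proof division of a fixed reward among $n$ identical players gives each a share of $2^{-(n-1)}$. The partition values give this share in that game, and Lemma 3 extends their halving recursion to general profiles.

Lehrer [9], Nowak [10] and Casajus [11] characterised the Banzhaf value through the merging of two players. Corollary 1(a) is an extremal counterpart of their results. Knudsen and Østerdal [12] studied when allocation rules, especially core rules, can resist merging or splitting. Aziz et al. [13] bounded the gains from splitting in weighted voting games. The robustness of Leave-one-out corresponds to the false-name-proofness of the VCG mechanism under submodularity, due to Yokoo et al. [14].

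Other defences in data valuation use more than the game on reported identities. Agarwal et al. [2] discount similar datasets, and Lee et al. [15] value groups through their individual data points. Burnat and Davidson [16] prove that exact Shapley payments are incompatible with false-name-proofness, and obtain robustness by clustering with external evidence. Our bounds do not apply to mechanisms with such additional information. Li and Yu [17] studied weighted Banzhaf values for robustness to noise.

Several tools come from earlier work. Identity (1) is the principle behind values that apply the Shapley value within a known union of players [18]–[20]. The partition values instead minimise over unknown groupings. Hiding a random partition from a value oracle follows Feige et al. [21] and Vondrák [22], and the latter also restores submodularity by adding a concave function. Appendix B uses the secret sharing construction of Benaloh and Leichter [23].

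## VIII. Conclusions

We determined the largest payoff that can be guaranteed to each player of a submodular game when players may divide and copy their resources among $k$ identities. The answer is a minimum of blockwise Shapley averages. For tractable rules without free riding, it falls to a weighted Banzhaf value, or to a clipped Shapley value under a budget. The best tractable rules are therefore semivalues, although linearity was never assumed.

Two questions remain. We do not know whether (A3) can be removed from Theorem 2. Also, our guarantees range over markets of all sizes, and a known bound on the number of participants may permit larger payments.

## Appendix A. Proof for Lemma 1

**Parts (a)–(c).** For $S\subseteq N\setminus\{i\}$ and $T\subseteq R$, define
$$v'(S\cup T)=v(S)+h(S\cap A,T),$$
where in the three cases, respectively,
$$h(S,T)=\frac{|T|}2\,m(S),\qquad h(S,T)=\sum_{a\in T}m_a(S),\qquad h(S,T)=\sum_{t<|T|}\mu(S,t).$$
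In each case $h(S,\emptyset)=0$ and $h(S,R)=m(S)$. The conditions of Definition 1 therefore hold with equality, and the identities have the stated profiles. It remains to check overlaps and monotonicity.

*Pairs containing a new identity.* The marginal contribution of each new identity is nonincreasing, so these overlaps are nonnegative. In (c), the overlap of a member of $J$ with another member of $A\cup J$ is a one-step decrease of $\mu$, so it is at least $\eta(\mu)$.

*Pairs of old players, at least one outside $A$.* The term $h$ contributes zero to these overlaps.

*Pairs $j,l\in A$.* The function $h$ is nonincreasing in $S$ and takes values in $[0,m(\emptyset)]$. Its contribution to the overlap is
$$[h(S+j,T)-h(S,T)]+[h(S+l,T)-h(S+j+l,T)]\ge-m(\emptyset).$$
This gives the claimed slack in (b) and (c). In (a), we have $v'(S\cup T)=(1-|T|/2)\,v(S)+(|T|/2)\,v(S+i)$. The new overlap is then a convex combination of two old ones, so it is at least $s$.

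Thus $v'$ is submodular. A submodular function is monotone if every player's marginal contribution to all the others is nonnegative. For old players this quantity is unchanged, and for new identities it is a value of a profile.

**Part (d).** With $n=|N|$ and $t=|S\setminus\{i\}|$, put $w_s(S)=s\big(nt-\binom t2\big)$. Player $i$ is null. Every other player has marginal contributions at least $s$, and any two of them have overlap $s$. Given a profile $m$ on $A\subseteq N\setminus\{i\}$, put
$$v(S)=w_{s+m(\emptyset)}(S)+\mathbf 1[i\in S]\,m(S\cap A).$$
The second term lowers the marginal contributions and overlaps of players other than $i$ by at most $m(\emptyset)$. The marginal contributions and overlaps of $i$ are nonnegative because $m$ is a profile. Hence $v$ is a game in which $i$ has profile $m$ and slack $s$. ∎

## Appendix B. Proof for Proposition 1

Regression games are closed under nonnegative combinations, under renaming, and under deleting a seller's data.

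**Every profile occurs.** First let $m$ take values in $\{0,1\}$, with $m(\emptyset)=1$. Give seller $i$ a basis vector $e$. For each minimal set $U$ with $m(U)=0$, give a fresh basis vector to all but one member of $U$. Give the last member $e$ minus the sum of those vectors.

If $S$ contains such a set $U$, its vectors span $e$. Otherwise $S$ misses a member of every $U$, and then $e$ and the vectors of $S$ are linearly independent. So $i$ has profile $m$. A general profile is a nonnegative combination of the indicators of its superlevel sets, and we use one task for each. Any further sellers hold no data.

By locality, $\varphi$ is therefore given by a function $f$ on all profiles, and it extends to a local rule on all games. The proofs of the upper bounds use robustness only for the splits of Lemma 1. For a local rule, these uses amount to
$$f(m_1)+f(m_2)\le f(m_1+m_2),\qquad (b+1)f(\mu)\le f\Big(\sum_{t=0}^b\mu(\cdot,t)\Big)\quad\text{for }b<k.\tag{7}$$

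**Additive splits.** Realise $m_1$ and $m_2$ on separate sets of tasks, and give each identity the seller's points for one set. This proves the first inequality in (7), which includes halving.

**Symmetric splits.** Decompose $\mu$ into indicators of superlevel sets, using one task for each. Each indicator has the form $\mathbf 1[t<\rho(S)]$, where $\rho$ is a profile on $A$ with values in $\{0,\dots,b+1\}$.

Take the direct sum of the constructions above for the profiles $\mathbf 1[\rho(S)\ge\ell]$, $1\le\ell\le\rho(\emptyset)$. Let $V$ be the span of their vectors $e$, and let $W_S$ be the span of the vectors held by $S\subseteq A$. The image of $V$ modulo $W_S$ has dimension $\rho(S)$.

Replace the data of seller $i$ by $b+1$ generic vectors of $V$. There are finitely many $S$, so for all of them at once, any $t$ of these vectors increase the rank of $W_S$ by
$$\min\{t,\rho(S)\}=\sum_{t'<t}\mathbf 1[t'<\rho(S)].$$
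Give each of $b+1$ identities one of these vectors from every task. The profiles before and after this division are those of Lemma 1(c), which proves the second inequality in (7).

**Budget feasibility and tractability.** Budget feasibility is used only for the symmetric split of a lone player. By the preceding construction with $A=\emptyset$, this is a regression game.

Tractability is used only in Step 4 of Theorem 2. By locality, we may begin Step 3 with regression games on $N$ in which $i$ has profiles $m^0$ and $m^1$. The closure properties above show that all games queried in Step 4 are then regression games. Step 5 follows directly from the first inequality in (7), so no slack is needed there. ∎
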